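# Complexity Analysis of Trust-Region and Regularized Newton Methods for Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trust regions, cubic regularization and gradient regularization all stabilize Newton's method by adding a multiple of the identity to the Hessian. They differ in how this multiple is chosen. We prove that no choice yields a polynomial-time descent method for logistic regression. For every large $m$, we build a dataset of size polynomial in $m$ and a starting point from which the loss is almost unchanged after $2^m$ iterations, although the optimal loss is a vanishing fraction of it. The bound holds simultaneously for all parameter sequences along which the objective does not increase, even those computed offline with unlimited precision. Under the usual sufficient decrease test, it also holds from the origin.

## 1. Introduction

Fitting a logistic model is among the most common tasks in machine learning, and second-order methods are the natural tool when the data are badly conditioned. Since a plain Newton step can increase the objective, it needs a safeguard. A classical one replaces the Hessian $\mathbf H$ by $\mathbf H+\sigma\mathbf I$ (Goldfeld et al., 1966).

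Many rules for selecting $\sigma$ have been proposed. Trust-region methods derive it from a radius (Moré & Sorensen, 1983) and underlie a widely used solver for logistic regression (Lin et al., 2008). Cubic regularization ties it to the length of the step (Nesterov & Polyak, 2006; Cartis et al., 2011), and gradient regularization ties it to the norm of the gradient (Mishchenko, 2023; Doikov, 2023). Let $M$ be the largest norm of an example and $D$ the diameter of the initial sublevel set. Methods of this kind reach accuracy $\varepsilon$ in $O(MD\log(1/\varepsilon))$ iterations (Karimireddy et al., 2018; Doikov, 2023), and acceleration replaces $MD$ by $(MD)^{2/3}$ up to logarithms (Carmon et al., 2020). However, $MD$ can be exponential in the size of the input. Karimireddy et al. (2018) stress the importance of the radius and ask for theoretically justified ways of adapting it.

We study whether some rule, however elaborate, can make the number of iterations polynomial in the size of the input. This is not ruled out by the problem itself, which the ellipsoid method solves in polynomial time (Grötschel et al., 1988). Nor is it ruled out by the lower bounds for second-order methods that we know of. Oracle bounds need a dimension at least as large as the number of iterations (Agarwal & Hazan, 2018; Arjevani et al., 2019; Carmon et al., 2020). The slow examples of Cartis et al. (2010) are nonconvex and use one polynomial piece per iteration. In both cases, the instance is as large as the running time.

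Our first contribution is a negative answer. We construct a dataset with $p\le m^7$ features on which every descent sequence of regularized Newton steps, from a given starting point, needs more than $2^m$ iterations to halve the loss. The outer recursion adds variables on a new scale that make the previous instance go back and forth. This technique is due to Klee & Minty (1972) for the simplex method and to Mairal & Yu (2012) for the Lasso path. We also rescale coordinates to impose a priority order on a Euclidean rule, as Goldfarb & Sit (1979) did for the steepest-edge rule. These constructions each control one trajectory, whereas we must control a continuum of them. Our main tool is a group of variables that forgets its past through quadratic convergence, and then forces many additional steps however the parameters were tuned.

A lower bound is less convincing when it depends on an unusual initialization. Our second contribution is to show that the same dataset is hard from the origin, for all methods that enforce a sufficient decrease. This includes trust-region and cubic methods with any update of their parameters.

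Section 2 describes the class of algorithms, Section 3 proves the lower bound, and Section 4 extends it to the origin.

## 2. Background on Regularized Newton Methods

Let $\mathbf a_1,\dots,\mathbf a_n$ in $\mathbb R^p$ be the feature vectors multiplied by their labels $\pm1$, and let $\lambda\ge0$. Logistic regression minimizes
$$
f(\mathbf w)=\sum_{r=1}^n\ell(\mathbf a_r^\top\mathbf w)+\frac\lambda2\|\mathbf w\|_2^2,\qquad \ell(t)=\log(1+e^{-t}).\tag{1}
$$
We call $t_r=\mathbf a_r^\top\mathbf w$ the *margin* of example $r$. Our examples span $\mathbb R^p$, so the Hessian is positive definite even when $\lambda=0$. We use the elementary bounds
$$\ell(t)\ge\max(-t,\ \log2-t/2),\qquad \ell''(t)\le\min(1/4,\ \ell(t),\ e^{-t}),$$
and $-\ell'(t)\le2\ell''(t)$ for $t\ge0$.

> **Algorithm 1: Regularized Newton Method.**
>
> 1. **Input:** a point $\mathbf w_0$.
> 2. **For** $\tau=0,1,\dots$, choose any $\sigma_\tau\ge0$ such that
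> $$\mathbf w_{\tau+1}=\mathbf w_\tau-\big(\nabla^2f(\mathbf w_\tau)+\sigma_\tau\mathbf I\big)^{-1}\nabla f(\mathbf w_\tau)$$
> satisfies $f(\mathbf w_{\tau+1})\le f(\mathbf w_\tau)$.

We do not count rejected trial steps, or any other work spent on choosing $\sigma_\tau$. A run has *sufficient decrease* with constant $\alpha>0$ if all its steps satisfy
$$
f(\mathbf w_{\tau+1})\le f(\mathbf w_\tau)+\alpha\nabla f(\mathbf w_\tau)^\top(\mathbf w_{\tau+1}-\mathbf w_\tau).\tag{2}
$$
The following facts are standard, and we prove them for completeness.

**Lemma 1 (Classical Rules).** *Let $\mathbf g$ and $\mathbf H$ be the current gradient and Hessian, and let $Q(\mathbf d)=\mathbf g^\top\mathbf d+\frac12\mathbf d^\top\mathbf H\mathbf d$. Suppose that the step $\mathbf d$ minimizes $Q$ over a Euclidean ball centered at zero, or minimizes $Q(\mathbf d)+\frac C3\|\mathbf d\|_2^3$ with $C\ge0$. If $f$ decreases by at least $\eta>0$ times the decrease of this model, then $\mathbf d$ is a step of Algorithm 1 satisfying (2) with $\alpha=\eta/2$. The choice $\sigma=M\|\mathbf g\|_2$ satisfies (2) with $\alpha=3-e$.*

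*Proof.* For both models, the optimality conditions give $(\mathbf H+\sigma\mathbf I)\mathbf d=-\mathbf g$, where $\sigma$ is a Lagrange multiplier or equals $C\|\mathbf d\|_2$. Thus $-\mathbf g^\top\mathbf d=\mathbf d^\top\mathbf H\mathbf d+\sigma\|\mathbf d\|_2^2$, and either model decreases by at least $-\mathbf g^\top\mathbf d/2$.

If $\sigma=M\|\mathbf g\|_2$, then $\|\mathbf d\|_2\le1/M$, so every margin changes by at most one. Since $|\ell'''|\le\ell''$, Taylor's formula bounds the change in $f$ by $\mathbf g^\top\mathbf d+(e-2)\mathbf d^\top\mathbf H\mathbf d\le(3-e)\mathbf g^\top\mathbf d$. ∎

We work in rescaled variables: each coordinate of $\mathbf w$ is written $\omega_vv$, where $v$ is a variable and $\omega_v>0$ is its scale. A prime denotes the value of a quantity after a step, and $\Delta$ its increment. The linear system in Algorithm 1 says that, for every variable $v$,
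$$
\sum_rq_r\frac{\partial t_r}{\partial v}=\omega_v^2\big(\lambda v+(\lambda+\sigma)\Delta v\big),\qquad q_r\triangleq-\ell'(t_r)-\ell''(t_r)\Delta t_r.\tag{3}
$$
We call the left side the *force* on $v$.

## 3. Worst-Case Complexity

Throughout, $m$ is a sufficiently large integer, $\lambda\in[0,1]$, and all runs have at most $2^m$ steps. Set
$$
K=m^4,\quad W=m^6,\quad\beta=m^8,\quad R=m^9,\quad L=2^{m^{41}},\quad\rho=L^{-4},
$$
$$
\Lambda=2m^2,\qquad\xi=e^{-m},\qquad\beta_j=\beta+2m(m-j)\quad(1\le j\le m).
$$
Let $F_j$, $c$ and $\kappa$ be rationals with $O(\beta)$ bits that approximate $e^{-\beta_j}$, $e^{-2m}$ and $\log2$ with relative error at most $e^{-\beta}$.

We write $\mathrm{poly}$ for a bound of the form $m^{O(1)}$. A quantity is *negligible* if its absolute value is at most $e^{-\Omega(m^8)}$, and $a\approx b$ means that $a-b$ is negligible. All implied constants are absolute. Negligible quantities remain negligible when summed over a run or multiplied by $e^{O(m^7)}$. For instance, $cF_{j+1}/F_j\approx1$.

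The variables are a scalar $h$, *positions* $x_j$ and *heights* $y_j$ for $1\le j\le m$, and *runners* $u_{j,i}$ for $1\le j<m$ and $1\le i\le W$. We give rank $0$ to $h$ and the heights, rank $2j-1$ to $x_j$, and rank $2j$ to $u_{j,i}$. The scales are $\omega_v=\rho^{2m-\operatorname{rank}(v)}$.

For $0\le k\le9K$, define the signs $\zeta_k=-(-1)^{\lfloor k/K\rfloor}$ and $\gamma_k=-(-1)^{\lfloor k/(2K)\rfloor}$. Consecutive levels are coupled through
$$
\epsilon_{1,k}=0,\qquad\epsilon_{j+1,k}=c\Big(10K\gamma_kx_j+\zeta_k\sum_{i=1}^Wu_{j,i}\Big).
$$
We specify each example by its margin, which is a linear form in the variables.

| Name | Margins | Range |
|---|---|---|
| ramps | $(\beta_j+k^2/2)h+y_j-kx_j+\epsilon_{j,k}$ | $j\le m,\ 0\le k\le9K$ |
| position fences | $(\beta_j+K)h+x_j$ and $(\beta_j+9K)h-x_j$ | $j<m$ |
| runner fences | $\beta_jh+u_{j,i}$ and $(\beta_j+iR)h-u_{j,i}$ | $j<m,\ i\le W$ |
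| lock | $Lx_m$ | one example |
| loads | $-2F_jy_j$ | $j\le m$ |
| springs | $F_mu_{j,i}$ and $-F_mu_{j,i}$ | $j<m,\ i\le W$ |
| bulk | $F_mx_m$ | $m^8$ copies |
| anchor | $\kappa h$, $\kappa h$ and $-\kappa h$ | three examples |

The examples in the first four rows are called *barriers*. We have $p\le m^7$, $n=m^8+O(m^7)$ and $f(0)=n\log2\le m^8$. All entries of the vectors $\mathbf a_r$ are rationals with $\mathrm{poly}$ bits.

The first lemma describes what the choice of $\sigma$ can achieve. At a given step, we call a variable $v$ *solved* if $(\lambda+\sigma)\omega_v^2\le\rho$, and *frozen* if $(\lambda+\sigma)\omega_v^2>1/\rho$.

**Lemma 2 (Priority Order).** *On the set $\mathcal S=\{f\le f(0)\}$, all margins are at least $-m^8$, all variables have absolute value at most $e^{2\beta}$, and*
$$
|h|\le2m^8,\quad y_j\ge-\mathrm{poly},\quad|\epsilon_{j,k}|\le\xi/4,\quad\text{and for }j<m,\quad|x_j|,|u_{j,i}|\le\mathrm{poly}.
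$$
*In a step between two points of $\mathcal S$, the force on a solved variable is at most $1/L$ in absolute value, and a frozen variable moves by at most $L^{-3/2}$. If a variable is not frozen, then all variables of lower rank are solved.*

*Proof.* The bound on the margins follows from $\ell(t)\ge-t$. The anchor then bounds $h$. The fences bound the runners and the positions $x_j$ with $j<m$, so $|\epsilon_{j,k}|\le c\cdot\mathrm{poly}\le\xi/4$. The ramp example $k=0$ bounds $y_j$ from below, and the load gives $y_j\le m^8/F_j$. The lock and the ramp example $k=1$ bound $x_m$.

We have $|q_r|\le1+|\Delta t_r|/4$. Hence the examples other than the lock contribute at most $e^{3\beta}$ to any force, and the lock contributes at most $L^2e^{2\beta}$. The claims on solved and frozen variables now follow from (3). The last claim holds because $\omega_v^2$ changes by a factor $\rho^2$ between consecutive ranks. ∎

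We next isolate a region where the barriers behave like exponentials. Let $\Phi(h)=2\ell(\kappa h)+\ell(-\kappa h)$ be the loss of the anchor. It is minimized at $h^\star=(\log2)/\kappa\approx1$, and convexity gives
$$
\Phi(h)-\Phi(h^\star)=\Omega\big(\min(|h-h^\star|,|h-h^\star|^2)\big).\tag{4}
$$
Define the *energy* $E=f-\Phi(h^\star)-n_0\log2$, where $n_0$ counts the loads, springs and bulk examples. It is the sum of the following terms: $\Phi(h)-\Phi(h^\star)$, the barrier losses, the penalty, and the excess over $\log2$ per example of each pair of springs, of each load and of the bulk. Only the last two kinds can be negative, and they are at least $F_jy_j$ and $-m^8F_mx_m/2$ respectively. Therefore, at any point of $\mathcal S$ with $x_m\le e^{m/2}$,
$$
\text{every partial sum of these terms is at most }E+e^mF_m.\tag{5}
$$
We call a point of $\mathcal S$ *cold* if $x_m\le e^{m/2}$ and $E\le e^mF_m$. For each level $j$, we define a number $Z_j>0$ and a probability vector $\pi_j$ by
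$$
Z_j\pi_{j,k}=\exp\big(kx_j-k^2/2-y_j-\epsilon_{j,k}\big),\qquad0\le k\le9K.
$$

**Lemma 3 (Cold Points).** *At a cold point, $h\approx1$. For every barrier margin $t$, both $-\ell'(t)$ and $\ell''(t)$ equal $e^{-t}$ up to a negligible relative error. Moreover $x_m\ge0$, $Z_j\le e^\Lambda$ and $|y_j|\le e^\Lambda$, and for $j<m$,*
$$
-K-\Lambda\le x_j\le9K+\Lambda,\qquad-\Lambda\le u_{j,i}\le iR+\Lambda.
$$

*Proof.* The claims on $h$ and $y_j$ follow from (4), (5) and Lemma 2. By (5), the barrier losses sum to at most $2e^mF_m$. So every barrier margin is at least $\beta-2m$, which gives the exponential approximation and $x_m\ge0$. The sum of $e^{-t}$ over the barriers is at most $3e^mF_m\le e^\Lambda F_j/2$, which gives the other bounds. ∎

The vector $\pi_j$ is essentially a discrete Gaussian centered at $x_j$. More generally, take any real $s$ and the distribution on $\{0,\dots,9K\}$ proportional to $\exp(-(k-s)^2/2-\epsilon_{j,k})$. Let $k_0$ be the index nearest to $s$. The probability of $k_0+i$ is at most $e^{\xi/2}e^{-|i|(|i|-1)/2}$, and summing over $i$ gives
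$$
\operatorname{Var}(k)\le\mathbb E(k-k_0)^2\le6.\tag{6}
$$

Consider a step between cold points and a level $j$, whose index we omit on variables. Set $\delta_k=\Delta y-k\Delta x+\Delta\epsilon_k$, and use a bar for averages under $\pi$. All increments are at most $e^{O(m^2)}$ in absolute value. Lemma 3 therefore shows that the ramp examples satisfy
$$
q_k/F_j\approx Z\pi_k(1-\delta_k),\tag{7}
$$
and that the load has $q\approx1/2$.

**Lemma 4 (Motion along a Ramp).** *The following holds at every level, in every step between cold points.*

1. *If the heights are solved, then $Z(1-\bar\delta)\approx1$ and $\log Z'\approx\log Z-(1-1/Z)+J$, where $0\le J\le\xi+3m|\Delta x|$.*
2. *If the heights are not solved and $Z\ge1/2$, then $\log Z'\approx\log Z-\theta(1-1/Z)$ for some $\theta\in[0,1]$.*
3. *The segment from $x$ to $x'$ covers a length at most $3m$ of the interval $[0,9K]$.*

*Proof.* By (7), equation (3) for $y$ reads $Z(1-\bar\delta)\approx1+\nu\Delta y$, where $\nu=(\lambda+\sigma)\omega_y^2/F_j$.

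Suppose first that the heights are not solved. All positions and runners are then frozen, which gives the third claim and $\delta_k\approx\Delta y$. Thus $(Z+\nu)\Delta y\approx Z-1$, and the second claim holds with $\theta=Z/(Z+\nu)$.

Suppose now that the heights are solved. Then $Z(1-\bar\delta)\approx1$. This forces $Z\ge e^{-O(m^2)}$, so $\bar\delta\approx1-1/Z$. By the definition of $Z$,
$$
\log Z'=\log Z-\bar\delta+J,\qquad J\triangleq\log\sum_k\pi_ke^{\bar\delta-\delta_k}\ge0.
$$
Since $\log Z\ge1-1/Z$ and $Z'\le e^\Lambda$, we obtain $J\le\Lambda+1$.

Let $\psi(s)=\log\sum_k\exp(ks-k^2/2-\epsilon_k)$ and $\chi(s)=\psi(s)-\psi(x)-\bar k(s-x)$. Then $|J-\chi(x')|\le\xi$, and (6) gives $\chi(x')\le3(\Delta x)^2$. Hence
$$J\le\xi+\min\big(\Lambda+1,\,3(\Delta x)^2\big)\le\xi+3m|\Delta x|.$$

For the third claim, suppose that the segment contains $[s-d,s+d]\subseteq[0,9K]$. On $[0,9K]$, the function $\psi$ differs from $s\mapsto s^2/2$ by at most $2$. The function $\chi$ is nonnegative and increases away from $x$. Consequently,
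$$
d^2-8\le\chi(s-d)-2\chi(s)+\chi(s+d)\le\chi(x')\le\Lambda+2,
$$
which gives $2d\le3m$. ∎

We can now state the recursive step. A *sweep* of level $j$ is a sequence of consecutive steps that begins with $x_j\le1$ and ends with $x_j\ge8K$.

**Proposition 1 (Doubling of the Sweeps).** *Consider a run of at most $2^m$ steps whose iterates are all cold, and let $j<m$. Every sweep of level $j+1$ contains two sweeps of level $j$ with no step in common.*

Three remarks explain the mechanism.

- As $x_{j+1}$ advances, the signs $\gamma_k$ push $x_j$ left, right, left and right. This is not enough, because $x_j$ also moves slowly and could lag behind.
- The runners supply the missing time. The signs $\zeta_k$ gather them at zero and then send them toward fences at $W$ different distances. They travel together, so each step can bring only one more of them to its fence. By the priority order, $x_j$ is solved in all these steps.
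- Finely tuned differences between the runners could make them all arrive at once. Quadratic convergence at zero shrinks such differences so much that $W$ steps cannot restore them.

*Proof.*

**Crossings.** Let $[a,b]\subseteq[0,8K]$ have length greater than $3m$. A *crossing* of $[a,b]$ is a sequence of consecutive steps that all start with $x_{j+1}\in[a,b]$, such that the first starts at most at $a+3m$ and the last ends above $b$. Whenever $x_{j+1}$ passes from below $a$ to above $b$, a crossing occurs. Indeed, stop at the first iterate above $b$, begin just after the last earlier iterate below $a$, and apply Lemma 4. For disjoint intervals, the crossings obtained in this way are disjoint and ordered from left to right.

A sweep of level $j+1$ thus contains successive crossings of the four intervals
$$
I_z=2zK+[K/8,\ 15K/8],\qquad z=0,1,2,3.
$$
The crossing of $I_z$ contains, in turn, successive crossings of
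$$
I_z^-=2zK+[K/4,\ 3K/4]\quad\text{and}\quad I_z^+=2zK+[5K/4,\ 7K/4].
$$
By Lemmas 2 and 4, each of these two has at least $(K/2-3m-1)/(3m)\ge m^3/7$ steps in which $x_{j+1}$ is not frozen. The runners of level $j$ are solved in those steps.

When $x_{j+1}\in[0,8K]$, the indices at distance at least $K/8$ from it have negligible mass under $\pi_{j+1}$, because $K^2=m^8$. If the heights are solved, (7) and Lemma 4 therefore give, for the ramp of level $j+1$,
$$
\frac c{F_j}\sum_kq_k\gamma_k\approx-(-1)^z\ \text{ if }x_{j+1}\in I_z,\qquad S\triangleq\frac c{F_j}\sum_kq_k\zeta_k\approx\pm1\ \text{ if }x_{j+1}\in I_z^\pm.\tag{8}
$$

**Equation of the runners.** Write $u_i=u_{j,i}$, $A_i=e^{-u_i}$, $B_i=e^{u_i-iR}$ and $\nu_0=F_m^2/(2F_j)$. The number $\nu_0$ is negligible, but it is at least $e^{-\beta}/3$.

Divide the force on $u_i$ by $F_j$. The ramp of level $j+1$ contributes exactly $S$, the fences contribute $A_i(1-\Delta u_i)-B_i(1+\Delta u_i)$, and the springs contribute $-\nu_0(u_i+\Delta u_i)$. The errors in these expressions, as well as the penalty term $\omega_{u_i}^2\lambda u_i/F_j$, are negligible multiples of $A_i+B_i+\nu_0$. With $\nu=\nu_0+(\lambda+\sigma)\omega_{u_i}^2/F_j$, equation (3) gives
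$$
\Delta u_i\approx\frac{A_i-B_i+S-\nu_0u_i}{A_i+B_i+\nu}.\tag{9}
$$
This holds at every step, and neither $S$ nor $\nu$ depends on $i$. When the runners are solved, $\nu$ is negligible.

**The runners settle.** We show that $u_i\approx0$ at the end of the crossing of $I_z^-$. Steps in which the runners are frozen have a negligible total effect. In all other steps the heights are solved, so $S-\nu_0u_i\approx-1$.

While $u_i\ge1$, the numerator in (9) is at most $-(A_i+B_i+1/5)$. Up to negligible errors, $u_i$ then never increases, and it decreases by at least one whenever it is solved. It cannot be solved while in $[m,iR-m]$, since it would move by at least $e^m/16$, contrary to Lemma 3. Hence $u_i<1$ after at most $\Lambda+2m+O(1)$ solved steps.

For $u_i\le2$, equation (9) becomes
$$
u_i'\approx u_i+\theta(1-e^{u_i}),\qquad\theta\in[0,1],
$$
where we may take $\theta=1$ in solved steps. Since $u+1-e^u\le0$ for all $u$, the positive part of $u_i$ increases only negligibly, and it is negligible from the next solved step on. After that step, up to negligible errors, $|u_i|$ never increases and every solved step applies to it the map $s\mapsto s-1+e^{-s}$. This map is at most $s-1/2$ for $s\ge1$, and at most $s^2/2$ for $s\ge0$. Thus $2\Lambda+O(\log m)$ further solved steps make $u_i$ negligible.

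We have used $O(m^2)$ solved steps, and at least $m^3/7$ are available. The same argument applied to $iR-u_i$ shows that $u_i\approx iR$ at the end of the crossing of $I_z^+$.

**The runners need $W$ steps.** Consider the period between the ends of these two crossings, and call a step *active* if the runners are not frozen. We show by induction that, as long as the number $N$ of completed active steps is less than $W$, we have $u_i\approx u_W$ for all $i\ge\max(N,1)$. This implies
$$
u_i\le NR+\Lambda+1\qquad\text{for all }i\ge\max(N,1),\tag{10}
$$
by Lemma 3 applied to $u_N$ if $N\ge1$, and by the previous paragraph if $N=0$.

Consider the next active step and an index $i\ge N+1$. By (10), $B_i\le e^{\Lambda+1-R}$, so $B_i/\nu_0$ is negligible. Since $|\Delta u_i|\le WR+2\Lambda$, equation (9) reduces to
$$\Delta u_i\approx G_i\triangleq\frac{A_i+S-\nu_0u_i}{A_i+\nu}.$$
We have no control over $S$ here, but it cancels in the identity
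$$
(A_i+\nu)(G_i-G_W)=(A_i-A_W)(1-G_W)-\nu_0(u_i-u_W).
$$
We have $|A_i-A_W|\le2A_i|u_i-u_W|$ and $|G_W|\le WR+2\Lambda+1$. An active step therefore multiplies $|u_i-u_W|$ by at most $m^{16}$, and every step adds a uniformly negligible error. The total amplification is at most $m^{16W}\le e^{m^7}$, which completes the induction.

The period ends with $u_W\approx WR$, so (10) shows that it contains at least $W$ active steps. By Lemma 2, *the position $x_j$ is solved in at least $W$ steps of the crossing of $I_z$.*

**The position reaches its goal.** Let $\gamma=-(-1)^z$, and omit the index $j$ on variables. We claim that some iterate of the crossing of $I_z$ has $x\ge8K$ if $\gamma=1$, and $x\le1$ if $\gamma=-1$. Suppose that this fails.

Let $V=\operatorname{Var}_\pi(k)\le6$, $\varphi_1=e^{-x-K}$ and $\varphi_{-1}=e^{x-9K}$. Our assumption gives $\varphi_{-\gamma}\le1$. If $x$ is not frozen, the heights are solved. Then (7), (8) and Lemma 4 turn equation (3) for $x$ into
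$$
(ZV+\varphi_1+\varphi_{-1}+\nu)\Delta x\approx10K\gamma-\bar k+\varphi_1-\varphi_{-1}+Z\operatorname{Cov}_\pi(k,\Delta\epsilon_k),
$$
where now $\nu=(\lambda+\sigma)\omega_x^2/F_j$. For independent indices $k,l$ with law $\pi$, we have $|\Delta\epsilon_k-\Delta\epsilon_l|\le\xi|k-l|$. The covariance, which equals $\frac12\mathbb E[(k-l)(\Delta\epsilon_k-\Delta\epsilon_l)]$, is therefore at most $\xi V$ in absolute value. Using $0\le\bar k\le9K$, we get
$$
(ZV+\varphi_1+\varphi_{-1}+\nu)(\gamma\Delta x+\xi)\ge K-2+\varphi_\gamma.\tag{11}
$$
Thus $\gamma\Delta x+\xi\ge0$, and this is also true when $x$ is frozen. By Lemma 3 and $2^m\xi=o(1)$, summing over the crossing gives
$$\sum(\gamma\Delta x+\xi)\le10K\qquad\text{and}\qquad\sum|\Delta x|\le11K.$$

We now count the steps in which $x$ is solved. If $Z\le2$ in such a step, (11) gives $\gamma\Delta x+\xi\ge1$. There are at most $10K$ steps of this kind.

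To count the others, note that Lemma 4 and the inequality $\log Z\ge1-1/Z$ keep the negative part of $\log Z$ negligible after the first step in which the heights are solved. From then on, every step satisfies $\Delta\log Z\le2\xi+3m|\Delta x|$. This bound improves by $1/2$ when $x$ is solved and $Z>2$. Since $\log Z$ stays in $[-1,\Lambda]$, there are at most $1+2(\Lambda+2+33mK)$ such steps.

The position is therefore solved in only $O(m^5)$ steps, contradicting the lower bound $W=m^6$. This proves the claim. Applying it for $z=0,1,2,3$ gives successive iterates with $x_j\le1$, $x_j\ge8K$, $x_j\le1$ and $x_j\ge8K$, and hence two sweeps. ∎

The main result follows by iterating this proposition.

**Theorem 1 (Worst-Case Complexity).** *For every sufficiently large $m$, there are a dataset with $p\le m^7$ features and $n\le2m^8$ examples, and a point $\mathbf w_0$, all with rational entries of $m^{O(1)}$ bits, such that the following holds for every $\lambda\in[0,1]$. We have $f(\mathbf w_0)\le f(0)$ and $\min f=O(f(0)/m)$, while every run of Algorithm 1 from $\mathbf w_0$ satisfies*
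$$
f(\mathbf w_\tau)\ge\big(1-O(1/m)\big)f(0)\qquad\text{for all }\tau\le2^m.
$$

*Proof.* Consider the point with $h=1$, $x_m=m/F_m$, $y_m=9Kx_m$ and all other variables zero. The springs cost $O(m^7)$, the loads cost $O(m^5)$, and everything else costs $O(1)$. This proves the bound on $\min f$.

For $\mathbf w_0$, take $h=x_m=1$ and all other variables zero. All barrier margins are at least $\beta-1$, so $E\le\mathrm{poly}\cdot F_m$. This point lies in $\mathcal S$ and is cold. As long as $x_m<8K$, the bulk alone costs $(1-O(1/m))f(0)$. It therefore suffices to prove the following statement:
$$
\text{from any cold point with }x_m\le1,\text{ every run has }x_m<8K\text{ for }2^m\text{ steps.}\tag{12}
$$
Suppose not, and stop the run at the first iterate with $x_m\ge8K$. The earlier iterates are cold because $E$ does not increase.

We check that the last iterate is also cold, by showing that $\Delta x_m\le\mathrm{poly}$ in the last step. This is clear if $x_m$ is frozen. Otherwise $y_m$ is solved. Since $\Delta y_m\ge-e^\Lambda-\mathrm{poly}$, the load of level $m$ has $q\ge1/3$. The ramp of level $m$ thus satisfies
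$$
F_m/2\le\sum_kq_k\le\sum_k\ell''(t_k)(2-\Delta t_k).
$$
Let $P=\sum_k\ell''(t_k)$, and let $\hat k$ be the mean of $k$ under the weights $\ell''(t_k)/P$. Lemma 3 and (6) give $\hat k\le8K+3$. Also $P\le e^{-y_m+\mathrm{poly}}$, so $F_m/(2P)\ge e^{y_m-\mathrm{poly}}\ge y_m-\mathrm{poly}$. By Lemma 2, $\Delta t_k$ is within $\mathrm{poly}$ of $\Delta y_m-k\Delta x_m$. Dividing the display by $P$ now gives
$$y_m'\le\hat k\Delta x_m+\mathrm{poly}.$$
On the other hand, $t'_{9K}\ge-m^8$ gives $y_m'\ge9K\Delta x_m-\mathrm{poly}$. Hence $\Delta x_m\le\mathrm{poly}$.

The run is therefore a sweep of level $m$ with cold iterates. By Proposition 1, it contains $2^{m-1}$ disjoint sweeps of level $1$. Each has more than two steps by Lemma 4. The run thus has more than $2^m$ steps, a contradiction. ∎

## 4. Initialization at the Origin

Solvers usually start from $\mathbf w_0=0$. All margins vanish there, so the exponential approximation of Section 3 does not apply. The lock deals with this initial phase: it holds $x_m$ near zero until the energy has been dissipated.

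**Proposition 2 (Reaching a Cold Point).** *Consider a run of at most $2^m$ steps from the origin, with sufficient decrease $\alpha\ge1/m$. Either $x_m\le1$ throughout the run, or $x_m\le1$ up to and including some cold iterate.*

*Proof.*

**The lock opens slowly.** Let $t=Lx_m$ and $t^\star=m^{41}/10$. The other examples contribute at most $e^{3\beta}$ to the force on $x_m$. Dividing (3) by $L$ therefore gives
$$
(\ell''(t)+\nu)\Delta t=-\ell'(t)+O(L^{-1/2})
$$
for some $\nu\ge0$. For $0\le t\le t^\star$, the error term is smaller than $-\ell'(t)/2$ in absolute value, so $0<\Delta t\le3$. When $x_m$ is frozen, $\Delta t\le L^{-1/2}$.

If $t$ never exceeds $t^\star$, we are done. Otherwise, $x_m\le1$ up to and including the first iterate with $t>t^\star$. Before that iterate, at least $m^{41}/40$ steps start with $t\in[\beta,t^\star]$ and do not freeze $x_m$. All other variables are solved in these steps.

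**Each of these steps reduces the energy.** Consider one of them, starting at a vector of variables $\mathbf v$ with $E>e^mF_m$. Let $\mathbf v^\circ$ have the same $x_m$, with $h=h^\star$ and all other variables zero, and set $\mathbf z=\mathbf v^\circ-\mathbf v$. At $\mathbf v^\circ$, every barrier margin $t_r^\circ$ is at least $\beta-1$, so the energy there is at most $\mathrm{poly}\cdot F_m\le E/2$.

We take derivatives in the rescaled variables. Convexity gives $-\nabla f^\top\mathbf z\ge E/2$. Let $\mathbf B=\nabla^2f+\sigma\operatorname{diag}(\omega_v^2)$, so that
$$
\mathbf z^\top\mathbf B\mathbf z=\sum_r\ell''(t_r)(t_r^\circ-t_r)^2+(\lambda+\sigma)\sum_v\omega_v^2z_v^2.
$$
The lock and the bulk contribute nothing. We bound the other terms with (5), whose right side is now at most $2E$, and with $E\le m^8$.

- Barriers with $t_r<t_r^\circ$ have $t_r^\circ-t_r\le3m^{15}$. Since $\ell''\le\ell$, they contribute at most $18m^{30}E$ in total.
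- A barrier with $t_r\ge t_r^\circ$ contributes at most $e^{-t_r}(t_r-t_r^\circ)^2\le e^{-t_r^\circ}$. These terms sum to at most $E$.
- Each load contributes at most $(F_jy_j)^2\le4m^8E$. The anchor contributes $O(m^8E)$, by (4) and $|h|\le2m^8$.
- The springs contribute at most $\mathrm{poly}\cdot F_m^2\le E$.
- The last sum involves only solved variables, so it is at most $4p\rho e^{4\beta}\le E$.

Hence $\mathbf z^\top\mathbf B\mathbf z\le m^{31}E$. Condition (2) and the Cauchy–Schwarz inequality give
$$
E-E'\ge\alpha\nabla f^\top\mathbf B^{-1}\nabla f\ge\alpha\frac{(\nabla f^\top\mathbf z)^2}{\mathbf z^\top\mathbf B\mathbf z}\ge\frac E{4m^{32}}.
$$
The energy starts below $m^8$ and never increases. After $5m^{40}<m^{41}/40$ such steps, it is at most $e^mF_m$. The first iterate with $t>t^\star$ is therefore cold. ∎

**Theorem 2 (Complexity from the Origin).** *On the dataset of Theorem 1, for every $\lambda\in[0,1]$, every run of Algorithm 1 from the origin with sufficient decrease $\alpha\ge1/m$ satisfies $f(\mathbf w_\tau)\ge(1-O(1/m))f(0)$ for all $\tau\le2^m$.*

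*Proof.* By Proposition 2 and statement (12), $x_m<8K$ during the first $2^m$ steps. The loss of the bulk gives the bound. ∎

By Lemma 1, the theorem applies to trust-region and cubic methods with exact subproblem solutions and any fixed positive acceptance threshold. However their radius or cubic coefficient is initialized and updated, they need more than $2^{p^{1/7}}$ iterations to halve the loss on these datasets.

## 5. Conclusion

We have shown that adding a multiple of the identity to the Hessian cannot turn Newton's method into a polynomial-time descent method for logistic regression. The obstruction appears at constant accuracy, with or without a ridge penalty, and it applies to all parameter sequences at once. In particular, no adaptive rule can replace the factor $MD$ in the known guarantees by a polynomial in $n$, $p$ and $\log(MD)$.

Our datasets are extremely ill-conditioned, as those guarantees require. The bound is exponential in a power of the dimension, and we do not know whether $2^{\Omega(p)}$ iterations can be forced. The proof does not cover momentum, truncated inner solvers, or trust regions in data-dependent norms. It also does not cover an additional step size, such as the constant rescaling of the Hessian used by Karimireddy et al. (2018).

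## References

Agarwal, N. and Hazan, E. Lower bounds for higher-order convex optimization. *COLT*, 2018.

Arjevani, Y., Shamir, O., and Shiff, R. Oracle complexity of second-order methods for smooth convex optimization. *Mathematical Programming*, 2019.

Carmon, Y., Jambulapati, A., Jiang, Q., Jin, Y., Lee, Y. T., Sidford, A., and Tian, K. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.

Cartis, C., Gould, N. I. M., and Toint, Ph. L. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM Journal on Optimization*, 2010.

Cartis, C., Gould, N. I. M., and Toint, Ph. L. Adaptive cubic regularisation methods for unconstrained optimization. Part I. *Mathematical Programming*, 2011.

Doikov, N. Minimizing quasi-self-concordant functions by gradient regularization of Newton method. arXiv:2308.14742, 2023.

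Goldfarb, D. and Sit, W. Y. Worst case behavior of the steepest edge simplex method. *Discrete Applied Mathematics*, 1979.

Goldfeld, S. M., Quandt, R. E., and Trotter, H. F. Maximization by quadratic hill-climbing. *Econometrica*, 1966.

Grötschel, M., Lovász, L., and Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

Karimireddy, S. P., Stich, S. U., and Jaggi, M. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413, 2018.

Klee, V. and Minty, G. J. How good is the simplex algorithm? In *Inequalities III*, 1972.

Lin, C.-J., Weng, R. C., and Keerthi, S. S. Trust region Newton method for large-scale logistic regression. *Journal of Machine Learning Research*, 2008.

Mairal, J. and Yu, B. Complexity analysis of the Lasso regularization path. *ICML*, 2012.

Mishchenko, K. Regularized Newton method with global $O(1/k^2)$ convergence. *SIAM Journal on Optimization*, 2023.

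Moré, J. J. and Sorensen, D. C. Computing a trust region step. *SIAM Journal on Scientific and Statistical Computing*, 1983.

Nesterov, Yu. and Polyak, B. T. Cubic regularization of Newton method and its global performance. *Mathematical Programming*, 2006.
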